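# Hardness of Unsupervised Automata Learning via Hamiltonian Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Automata learning usually relies on labeled words. Lutz et al. introduced a variant without labels, which asks for a deterministic finite automaton (DFA) of a given size that accepts between $\ell$ and $u$ words of a multi-set. They proved this problem NP-complete by reducing from learning with labels, whose hardness needs a proof of its own. We replace both steps by one short reduction from the directed Hamiltonian cycle problem: the states are the vertices, one letter numbers them, and a second letter walks along the cycle. The proof shows that the problem is already hard for a binary alphabet, $\ell=u=2$, and at most three copies of each word.

## 1 Introduction

Inferring a finite automaton from observations is a classical task in learning theory. An active learner gathers its observations by asking queries [2], while a passive learner receives a fixed collection of words marked as positive or negative [6]. In both cases, the learner is told which words to accept.

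Motivated by anomaly detection, Lutz et al. [10] study a setting in which this information is missing. The learner receives a multi-set of unlabeled words, together with a lower bound $\ell$ and an upper bound $u$ on how many of them to accept. Their main complexity result [10, Theorem 1] says that it is NP-complete to decide whether a DFA with $n$ states can meet these bounds. Their proof takes the hardness of passive learning as given, so the complete argument consists of two reductions.

This paper makes two contributions. First, we prove their theorem by a single reduction, whose only external ingredient is the NP-completeness of the directed Hamiltonian cycle problem [8]. If a DFA with $n$ states accepts the $n$-th power of a letter but no shorter nonempty power, then this letter cycles through all states. We impose this condition on two letters. The first cycle numbers the states, which lets us forbid individual transitions of the second. Once all non-edges of a graph are forbidden, the second cycle is a Hamiltonian cycle.

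Second, the same reduction sharpens the theorem. The bounds and multiplicities, which grow with the input in [10], become the constants two and three. It also shows that passive learning is hard with only two positive words, and that the single-bound problem of [10] is hard to approximate.

#### Related Work

The hardness of passive learning goes back to Gold [6] and Angluin [1], and Lutz et al. quote it from Garey and Johnson [5]. Given positive words $P$ and negative words $N$, they repeat each positive word $|N|+1$ times, set $\ell=u=|P|(|N|+1)$, and recover the labels by counting modulo $|N|+1$. The idea of expressing labels through multiplicities is theirs.

Lingg, de Oliveira Oliveira, and Wolf [9] point out that the early proofs concern Mealy machines and that two published adaptations to binary DFAs are flawed. Their corrected version of Gold's reduction is the simplest earlier proof for two letters that we know, and it is the closest to ours. It starts from 3SAT with purely positive and purely negative clauses. A cycle on the letter $a$ lays out one state for each clause and each variable. The letter $b$ sends clauses to variables and variables to truth values. Negative words $a^iba^{n-j}$ restrict the first choice, and two further families of words $a^ibb$ check the positive and the negative clauses.

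We borrow the cycle on $a$ and the words $a^iba^{n-j}$ from this construction; both also appear in [7]. The step that is new, as far as we know, is to *force a cycle on $b$ as well*. The argument already needed for $a$ then does the remaining work. The two kinds of states, the truth assignment, and both families of clause tests disappear. Since only two positive words remain, the modular counting of [10] gives way to the inequality $3>2$.

Other proofs start from graph coloring. Zhang's reduction [11], as presented in [4], is short, but it uses a separate letter for every vertex and edge. Dumitru, Yoshinaka, and Shinohara [4] bring it down to two letters, even for prefix-closed samples, by means of binary encodings and long chains of states. Both concern labeled samples, so a further reduction is needed to reach the unlabeled problem. Finally, Bordais and Neider [3] prove hardness for a different counting objective, in which all sample words are positive.

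## 2 Preliminaries

A *word* is a finite sequence of letters from a finite alphabet $\Sigma$, and $c^t$ denotes $t$ repetitions of the letter $c$. A *sample* $\mathcal S$ is a finite multi-set of words. We always count its words with multiplicity, also in its size $|\mathcal S|$. Our results hold whether repeated words are listed explicitly or their multiplicities are written in binary.

A *DFA* $\mathcal A=(Q,\Sigma,q_I,\delta,F)$ has a finite set of states $Q$, an initial state $q_I$, a total transition function $\delta\colon Q\times\Sigma\to Q$, and accepting states $F\subseteq Q$. Its *run* on $c_1\dots c_m$ is the sequence $p_0,\dots,p_m$ with $p_0=q_I$ and $p_t=\delta(p_{t-1},c_t)$. The word *reaches* $p_m$, and it is *accepted* if $p_m\in F$. If two words $x$ and $y$ reach the same state, then so do $xz$ and $yz$ for every word $z$.

A *Hamiltonian cycle* of a directed graph $(V,E)$ with $n$ vertices is a sequence $v_0,\dots,v_n$ such that $v_0,\dots,v_{n-1}$ lists $V$, $v_n=v_0$, and $(v_{t-1},v_t)\in E$ for $1\le t\le n$.

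## 3 Problem Formulation

We now state the learning problem and determine its complexity. As in [10], NP-completeness refers to the question of whether a suitable DFA exists.

**Problem 1 (Two-Bound DFA Learning).** The input is a sample $\mathcal S$, natural numbers $\ell\le u\le|\mathcal S|$, and a natural number $n$ in unary. Is there a DFA with $n$ states that accepts at least $\ell$ and at most $u$ words of $\mathcal S$?

Although the sample carries no labels, the bounds can dictate which words are accepted.

**Example 1.** Let $\mathcal S$ contain $aa$ and $bb$ once each and $a$ three times, and let $\ell=u=2$. Accepting $a$ would exceed the upper bound. The lower bound then forces both $aa$ and $bb$ to be accepted.

The first sentence of the following theorem is Theorem 1 of [10].

**Theorem 1.** *Problem 1 is NP-complete. It remains so if $\Sigma=\{a,b\}$, $\ell=u=2$, and no word occurs more than three times in $\mathcal S$.*

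We treat membership in NP first and hardness second.

**Lemma 1.** *Problem 1 belongs to NP.*

*Proof (of Lemma 1).* Since $n$ is unary, a DFA with $n$ states over the letters of $\mathcal S$ is a certificate of polynomial size. To verify it, run it on the sample and compare the number of accepted words with $\ell$ and $u$. ∎

**Lemma 2.** *Problem 1 is NP-hard, even under the restrictions of Theorem 1.*

We reduce from the following problem, which Karp [8] proved NP-complete.

**Problem 2 (Directed Hamiltonian Cycle).** The input is a directed graph $G=(V,E)$ with $V=\{0,\dots,n-1\}$ and $n\ge2$. Does $G$ have a Hamiltonian cycle?

*Proof (of Lemma 2).* Given $G$, we ask for a DFA with $n=|V|$ states and set $\ell=u=2$. The sample consists of one copy of $a^n$, one copy of $b^n$, and three copies of each word in

$$
N=\{\,a^t,\ b^t \mid 0<t<n\,\}\ \cup\ \{\,a^i\,b\,a^{n-j}\mid (i,j)\in V^2\setminus E\,\}.
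$$

These are $O(n^2)$ words of length at most $2n$, so the construction takes polynomial time. Neither $a^n$ nor $b^n$ lies in $N$. Since $3>2$, a DFA meets the bounds if and only if

$$
\text{it accepts } a^n \text{ and } b^n \text{ and rejects every word in } N. \tag{1}
$$

We show that $G$ has a Hamiltonian cycle if and only if some DFA with $n$ states satisfies (1).

($\Rightarrow$) Take $V$ as the set of states, with $0$ as the initial and only accepting state. Let $a$ add one modulo $n$, and let $b$ move to the next vertex of the Hamiltonian cycle. Each of $a^t$ and $b^t$ is accepted exactly when $n$ divides $t$. The word $a^iba^{n-j}$ reaches the state $(\delta(i,b)-j)\bmod n$. Hence it is accepted only if $\delta(i,b)=j$, in which case $(i,j)\in E$. Thus (1) holds.

($\Leftarrow$) Suppose that a DFA with $n$ states satisfies (1). Let $c\in\{a,b\}$, and let $p_0,\dots,p_n$ be the run on $c^n$. By the pigeonhole principle, $p_s=p_t$ for some $s<t$. For any such pair, cutting out the loop shows that $c^{\,n-(t-s)}$ is accepted, so (1) forces $s=0$ and $t=n$. The run therefore passes through each of the $n$ states once and then returns to its start.

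Applying this to $c=a$, we may identify the states with $V$ by giving the name $i$ to the state reached by $a^i$, for $0\le i<n$. If $\delta(i,b)=j$, then $a^ib$ and $a^j$ reach the same state. Hence $a^iba^{n-j}$ is accepted along with $a^n$, and (1) gives $(i,j)\in E$. So every $b$-transition is an edge of $G$, and by the case $c=b$, the run on $b^n$ is a Hamiltonian cycle. ∎

Lemmas 1 and 2 together prove Theorem 1.

**Example 2.** Let $n=3$ and $E=\{(0,1),(0,2),(1,0),(2,1)\}$. The sample contains $aaa$ and $bbb$ once each. It contains three copies each of $a$, $aa$, $b$, $bb$ and of the five words

$$
baaa,\quad abaa,\quad aaba,\quad aba,\quad aabaaa,
$$

which stand for the non-edges $(0,0)$, $(1,1)$, $(2,2)$, $(1,2)$, and $(2,0)$. The bounds are met by the DFA in which $a$ acts as $0\to1\to2\to0$, $b$ acts as $0\to2\to1\to0$, and $0$ is the initial and only accepting state.

Condition (1) is itself an instance of passive learning. The classical result on which [10] relies is thus a by-product of our proof.

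**Corollary 1.** *Given disjoint finite sets $P,N\subseteq\{a,b\}^*$ and $n$ in unary, it is NP-complete to decide whether a DFA with $n$ states accepts all of $P$ and rejects all of $N$, even if $|P|=2$.*

*Proof.* Membership follows as in Lemma 1. For hardness, take $P=\{a^n,b^n\}$ and the set $N$ from the proof of Lemma 2. ∎

Lutz et al. also consider an optimization problem that has no upper bound.

**Problem 3 (Single-Bound DFA Learning).** The input is a sample $\mathcal S$, a natural number $\ell\le|\mathcal S|$, and $n\ge1$ in unary. Among the DFAs with $n$ states that accept at least $\ell$ words of $\mathcal S$, find one that accepts the fewest.

**Corollary 2.** *For every fixed integer $r\ge1$, approximating Problem 3 within a factor of $r$ is NP-hard, even if $\Sigma=\{a,b\}$ and $\ell=2$.*

*Proof.* In the proof of Lemma 2, use $2r+1$ copies of each word of $N$ instead of three. If $G$ has a Hamiltonian cycle, the optimum is $2$. Otherwise no DFA with $n$ states satisfies (1). Every such DFA that accepts at least two sample words then accepts a word of $N$, so the optimum exceeds $2r$. ∎

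## 4 Conclusion

We have proved the NP-completeness of two-bound DFA learning by a direct reduction from the directed Hamiltonian cycle problem. The proof applies the usual pumping argument to each of two letters and uses no earlier hardness result about automata. It works with constant bounds and multiplicities, and it also covers the labeled and single-bound settings.

Two questions lie beyond this argument. First, like the proof in [10], it relies on repeated words, so it does not address samples in which all words are distinct. Second, it does not determine the complexity of the distance-based learning problem posed in [10].

## References

1. Angluin, D.: On the complexity of minimum inference of regular sets. Information and Control **39**(3), 337–350 (1978)
2. Angluin, D.: Learning regular sets from queries and counterexamples. Information and Computation **75**(2), 87–106 (1987)
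3. Bordais, B., Neider, D.: Learning DFAs from positive examples only via word counting. arXiv:2511.08431 (2025)
4. Dumitru, R.C., Yoshinaka, R., Shinohara, A.: Learning deterministic finite-state machines from the prefixes of a single string is NP-complete. arXiv:2601.12621 (2026)
5. Garey, M.R., Johnson, D.S.: Computers and Intractability: A Guide to the Theory of NP-Completeness. W. H. Freeman (1979)
6. Gold, E.M.: Complexity of automaton identification from given data. Information and Control **37**(3), 302–320 (1978)
7. de la Higuera, C.: Grammatical Inference: Learning Automata and Grammars. Cambridge University Press (2010)
8. Karp, R.M.: Reducibility among combinatorial problems. In: Complexity of Computer Computations, pp. 85–103. Plenum Press (1972)
9. Lingg, J., de Oliveira Oliveira, M., Wolf, P.: Learning from positive and negative examples: New proof for binary alphabets. Information Processing Letters **183**, 106427 (2024). arXiv:2206.10025
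10. Lutz, S., Kaminskyi, D., Wittbold, F., Dierl, S., Howar, F., König, B., Müller, E., Neider, D.: Unsupervised automata learning via discrete optimization. arXiv:2303.14111 (2023)
11. Zhang, C.: Minimal consistent DFA from sample strings. Acta Informatica **57**, 657–670 (2020)
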